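# $k$-Median on Sliding Windows without Bounded Cost: Near-Tight Space Bounds, Metric by Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Lang, Levin and Monemizadeh approximated $k$-median on sliding windows of size $W$ in polylogarithmic space, assuming that the optimal cost is polynomially bounded. They also showed that, without such an assumption, linear space is needed on every Riemannian manifold. We determine what dropping the assumption costs in each individual metric space $X$.

The answer is a geometric quantity, the ladder number $\lambda_k(X)$. Let $k\ge2$, $W\ge 2k$ and $|X|\ge14k$. Count a stored point as one word, and allow randomization and unrestricted running time. For every constant approximation ratio above 2, and up to factors polylogarithmic in $W$, finding $k$ centers takes space $\min\{\lambda_k(X),W\}$, while estimating the optimal cost takes space $\min\{\lambda_{k+1}(X),W\}$.

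If each point of $X$ sees at most $\sigma$ dyadic distance scales, then $\lambda_k(X)\le\binom{\sigma+k-1}{k-1}$, and we construct spaces that attain this bound. Consequently, for each fixed $k\ge2$, there are spaces in which $(1+\epsilon)$-approximate centers can be maintained with $\tilde O(W^{1-1/k})$ bits, although any constant-factor estimate of their cost, and hence any coreset, needs $\tilde\Omega(W)$ bits.

## 1 Introduction

The $k$-median problem asks for $k$ centers that minimize the total distance from the data points to their nearest centers. In the sliding window model [11], the data are the last $W$ items of a stream, and the aim is to use much less memory than the window occupies.

Small-space algorithms for this problem depend on the numerical range of the input. Babcock, Datar, Motwani and O'Callaghan [2] assume that the optimal cost is polynomial in $W$. So do Braverman, Lang, Levin and Monemizadeh [6], who obtained the first polylogarithmic space bound, using $2k$ centers. Later algorithms pay powers of $\log\Delta$, where the aspect ratio $\Delta$ is the largest distance divided by the smallest.

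The authors of [6] justify their assumption with a lower bound. For $k\ge2$ and unbounded cost, returning $k$ approximate centers takes $\Omega(W)$ space on any Riemannian manifold. Their hard input is a geometric progression along a geodesic. Many spaces with a huge or infinite aspect ratio contain no long progression of this kind, and for them neither the algorithm nor the lower bound is informative. This leads to the following question.

> Given a metric space, and no bound on the cost, how much memory does $k$-median on sliding windows require?

### 1.1 Our Contribution

We answer this question up to polylogarithmic factors. Call a sequence of points a *$k$-ladder* if each point is far from its predecessors, compared with the diameter of their best partition into $k-1$ parts. Let $\lambda_k(X)$ be the supremum of the lengths of $k$-ladders in $X$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log W$. In this summary $k\ge2$, $W\ge2k$, and $\epsilon>0$ is a constant.

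1. **Finding centers.** Suppose $|X|\ge14\beta k$. For constants $\alpha,\beta\ge1$, every $\alpha$-approximation that returns at most $\beta k$ centers needs $\tilde\Omega(\min\{\lambda_k(X),W\})$ bits (Theorem 14). Conversely, a single algorithm, given no information about $X$, stores $\tilde O(\min\{\lambda_k(X),W\})$ points and returns $k$ centers with ratio $2+\epsilon$. If $X$ is finite and known, ratio $1+\epsilon$ costs at most a further factor $O(\log|X|)$ (Theorem 8).

2. **Estimating the cost.** For constant ratios above 2, the corresponding bounds hold with $\lambda_{k+1}$ in place of $\lambda_k$ (Corollary 13 and Theorem 14).

3. **A dichotomy.** Fix $X$ and $k$. If the number of distance scales seen from a point of $X$ is bounded, polylogarithmically many points suffice. Otherwise $\Omega(W)$ bits are needed, for all $\alpha$ and $\beta$ (Corollary 18). This identifies exactly the spaces to which the lower bound of [6] extends. It also covers algorithms that return $2k$ centers, as the algorithm of [6] does.

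4. **Separations.** For fixed $k$, there are ultrametrics in which finding centers takes $\tilde\Theta(W^{1-1/k})$ bits and estimating the cost takes $\tilde\Theta(W)$ bits. There are also ultrametrics in which every fixed $k$ takes polylogarithmic space, but some $k=O(\log W)$ takes $\tilde\Omega(W)$ bits (Corollary 18).

The first separation shows that a near-optimal algorithm cannot in general maintain a coreset. Ours keeps a sample whose error is measured against the optimal cost with $k-1$ centers. When that error is too large, the window has $k$ well-separated clusters. We show that the error is then nearly the same for all competitive solutions, so it cancels when they are compared.

All our results concern space, and the algorithm uses exhaustive search on its sample. We do not improve the logarithmic factors known for polynomial aspect ratio. The lower bounds extend to every power of the distance, but the upper bounds are proved only for $k$-median.

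### 1.2 Related Work

After [6], the same authors obtained a constant ratio with exactly $k$ centers [7]. Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [4] made the space linear in $k$. Epasto, Mahdian, Mirrokni and Zhong [12] gave a $(1+\epsilon)$-approximation in Euclidean space and an $\Omega(k)$ lower bound. Woodruff, Zhong and Zhou [18] maintain coresets whose size is near-optimal in $k$ and $\epsilon$. All these algorithms assume bounded cost or depend on $\log\Delta$. Table 1 compares the general bounds.

| Reference | Setting | Guarantee | Space |
|---|---|---|---|
| [6] | polynomial cost | $O(1)$, $2k$ centers | $\tilde O(k^2)$ |
| [7] | polynomial cost | $O(1)$, $k$ centers | $\tilde O(k^3)$ |
| [4] | aspect ratio $\Delta$ | $O(1)$, $k$ centers | $k\,\mathrm{polylog}(W\Delta)$ |
| [18] | points in $[\Delta]^d$, stream length $n$ | coreset | $k\,\mathrm{polylog}(n\Delta)$ |
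| [6] | Riemannian manifold | any ratio, $k$ centers | $\Omega(W)$ |
| This work | any $X$ with at least $14k$ points | $2+\epsilon$, $k$ centers | $\tilde\Theta(\min\{\lambda_k(X),W\})$ |
| This work | any $X$ with at least $k+2$ points | $2+\epsilon$, cost estimate | $\tilde\Theta(\min\{\lambda_{k+1}(X),W\})$ |

*Table 1: Space for $k$-median on sliding windows, for $k\ge2$, $W\ge2k$ and constant $\epsilon$.*

Ladders are due to Bhattacharjee and Moshkovitz [3], in whose terminology a $k$-ladder is a $(4,k)$-sequence. They use such sequences to bound the number of centers selected in online no-substitution $k$-means. Their approximation ratio is $O(k^3)$, and their upper and lower bounds differ by about $k^2$. They also show how to increase the separation of a ladder while losing a factor of about $k$ in its length. Lemma 6 starts from the same thinning idea and removes that loss.

Several other ingredients are familiar. Running an online sampling rule backwards in time comes from [5] and is used in [18]. Our disjoint nets play the role of the spanner bundles of Koutis [15]. The division into near and far cells in Lemma 11 follows coreset analyses such as [8, 9]. The gap between the optima for $k-1$ and $k$ centers is the separation condition of Ostrovsky, Rabani, Schulman and Swamy [17].

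**Outline.** Section 2 gives definitions and the combinatorial lemma behind both bounds. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 determines how large ladder numbers can be and derives the dichotomy and the separations.

## 2 Preliminaries

### 2.1 Metric $k$-Median on Sliding Windows

Logarithms are to base 2, and $W\ge2$. Let $(X,d)$ be a metric space. For a finite multiset $P$ of points, let $\mathrm{COST}(P,C)=\sum_{x\in P}d(x,C)$. The same notation is used for weighted sets. For a finite set $Y\supseteq P$, let $\mathrm{OPT}_Y(P,k)$ be the least cost of a set of at most $k$ points of $Y$. As in [6], $\mathrm{OPT}(P,k)$ means $\mathrm{OPT}_P(P,k)$.

We often use *snapping*: moving each center to its nearest data point at most doubles the cost. This follows from the triangle inequality, for weighted data as well.

The stream is fixed in advance. The *window* $P$ consists of its last $W$ items, or of all items if fewer have arrived.

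**Definition 1.** An *$(\alpha,\beta)$-approximation* returns at most $\beta k$ points of $X$ whose cost on $P$ is at most $\alpha\,\mathrm{OPT}(P,k)$. An *$\alpha$-estimator* returns a number between $\mathrm{OPT}(P,k)$ and $\alpha\,\mathrm{OPT}(P,k)$. Unless stated otherwise, the answer at each fixed time must be correct with probability at least $2/3$.

Space is the memory kept between updates. Our lower bounds count bits. They hold even for algorithms designed for $X$ that have a free clock and free random bits.

### 2.2 Ladders and Nets

For a finite set $S$, let $\mathrm{diam}_j(S)$ be the least $r\ge0$ such that $S$ splits into at most $j$ parts of diameter at most $r$.

**Definition 2 (Ladder [3]).** For $k\ge2$, a sequence $x_1,\dots,x_m$ is a *$k$-ladder* if for every $i\ge2$,
$$d(x_i,\{x_1,\dots,x_{i-1}\})>4\,\mathrm{diam}_{k-1}(\{x_1,\dots,x_{i-1}\}).$$
A 1-ladder is a single point. The *ladder number* $\lambda_k(S)$ is the supremum of the lengths of $k$-ladders with terms in $S$.

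Any $k$ distinct points form a $k$-ladder, and $\lambda_k\le\lambda_{k+1}$. For the rest of this section, fix $k\ge2$.

**Definition 3 (Net, weak ladder).** A finite set $N$ *accepts* $x$ if $N=\emptyset$ or $k\cdot d(x,N)>\mathrm{OPT}(N,k-1)$. A *net* is a sequence in which every term is accepted by the set of its predecessors.

A sequence $y_1,\dots,y_m$ is a *weak $k$-ladder* if there are numbers $0<\rho_1\le\dots\le\rho_m$ such that

- (a) $d(y_i,y_j)>\rho_j$ whenever $i<j$;
- (b) $\mathrm{diam}_{k-1}(\{y_1,\dots,y_{j-1}\})\le k\rho_j$ for all $j$;
- (c) $\rho_{j+5k}\ge2\rho_j$ whenever $j+5k\le m$.

**Lemma 4.** *Deleting the first $k$ terms of a $k$-ladder or of a net leaves a weak $k$-ladder.*

*Proof.* Let the sequence be $y_1,y_2,\dots$, and write $S_j=\{y_1,\dots,y_{j-1}\}$. In both cases its terms are distinct.

For a ladder, put $\rho_j=4\,\mathrm{diam}_{k-1}(S_j)$. These numbers are nondecreasing and satisfy (a) and (b). The $k$ points $y_j,\dots,y_{j+k-1}$ are pairwise more than $\rho_j$ apart. Hence $\rho_{j+k}>4\rho_j$, which gives (c).

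For a net $N$, put $\rho_j=\mathrm{OPT}_N(S_j,k-1)/k$, which is again nondecreasing. Acceptance gives (a). Two points served by the same center are at distance at most the sum of their costs, which gives (b). Among the $5k$ points $y_j,\dots,y_{j+5k-1}$, each center is within $\rho_j/2$ of at most one. Thus $k\rho_{j+5k}\ge4k\cdot\rho_j/2$, which is (c).

In both cases $\rho_j>0$ for $j>k$, and deleting initial terms preserves (a)–(c). ∎

Bounded cost implies short ladders. Suppose $\mathrm{OPT}(P,k)$ is at most $\Phi\ge2$ times the least positive distance in $P$. Along a $(k+1)$-ladder in $P$, the value $\mathrm{diam}_k$ of the prefix at least quadruples every $k+1$ steps and never exceeds $\mathrm{OPT}(P,k)$. So $\lambda_k(P)\le\lambda_{k+1}(P)=O(k\log\Phi)$.

### 2.3 Staircases

A ladder leaves one center free for each new point. To avoid losing a factor of $k$, we need a structure that leaves many centers free at once.

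**Definition 5 (Staircase).** Let $1\le s<k\le b$ be integers and let $a\ge4$. A *$(k,s,b,a)$-staircase of height $T$* consists of a base point $o$, disjoint $b$-point *blocks* $G_1,\dots,G_T$ not containing $o$, and radii $r_1,\dots,r_T>0$, with the following property. For each $t$, the set $\{o\}\cup G_1\cup\dots\cup G_t$ can be partitioned into the $b$ singletons of $G_t$ and at most $k-s$ nonempty *old parts*, so that

- each part has diameter at most $r_t$, and
- points in different parts are more than $ar_t$ apart.

**Lemma 6.** *There is an absolute constant $c\ge1$ with the following property. Let $m\ge2$, $b\ge k$ and $a\ge4$, and put $\Lambda=b+k\log m\log(am)$. If $m\ge c\Lambda$, then the points of any weak $k$-ladder of length $m$ contain a $(k,s,b,a)$-staircase of height $T$, for some $s$ and $T$ with*
$$sT\ge\frac{km}{c\Lambda\log m}.$$

*Proof.* For $r\ge0$, join two points of the sequence if their distance is at most $r$. Call the connected components *$r$-classes*. Each has diameter at most $mr$.

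We give every class a leader. A singleton leads itself. When classes merge as $r$ increases, the new class takes the leader of a largest constituent. The other leaders *exit* at that value of $r$. Whenever the leader of a point's class changes, the class at least doubles in size. So, with $M=16(1+\lfloor\log m\rfloor)$, each point has at most $M/16$ leaders over all $r$.

*Random deletion.* Put $A=am$. Choose $\tau$ uniformly modulo $M$, and call the intervals $(A^i,A^{i+1}]$ with $i\equiv\tau\pmod M$ *gaps*. Independently, mark each point with probability $1/M$. Discard a point if one of its leaders is marked or exits in a gap. Each point is discarded with probability at most $(M/16)(2/M)=1/8$.

Let $R=A^i$ with $i\equiv\tau$. We claim that
$$\text{survivors in different $R$-classes are more than $AR$ apart.}\tag{1}$$
Indeed, two such points $y,y'$ first share a class at some value $u$ with $R<u\le d(y,y')$. A leader of one of them exits at $u$, so $u\notin(R,AR]$.

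*Choice of blocks.* Let $g=5k\lceil\log(kA^{M+1})\rceil$. Since $k\le m$, we have $g+2b=O(\Lambda)$. Cut the sequence into $J=\lfloor m/(g+2b)\rfloor$ consecutive segments of length $g+2b$, ignoring any remainder. Let $I_t$ consist of the last $2b$ terms of segment $t$.

Suppose segment $t$ starts at index $j$. Let $R_t$ be the least power $A^i\ge k\rho_j$ with $i\equiv\tau$. Then $R_t<A^Mk\rho_j$, so (c) gives $\rho_{j+g}>AR_t$. By (a),
$$\text{each point of $I_t$ is more than $AR_t$ from every other point of }I_1\cup\dots\cup I_t.\tag{2}$$

By (b), the set $I_1\cup\dots\cup I_{t-1}$ meets some number $n_t\le k-1$ of $R_t$-classes. A class whose leader is marked is discarded entirely. Given $\tau$, the number of marked leaders among these classes is binomial with mean $n_t/M$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [14]. So with probability at least $1/2$, the survivors of $I_1\cup\dots\cup I_{t-1}$ meet at most
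$$n_t-\lfloor n_t/M\rfloor\le k-1-\lfloor(k-1)/M\rfloor=k-s$$
classes, where $s=\lceil k/M\rceil$.

Call $t$ *good* if this happens and at least $b$ points of $I_t$ survive. By Markov's inequality the second condition fails with probability at most $1/4$. Hence some outcome has at least $J/4$ good indices.

Fix such an outcome. Take $o$ to be a survivor of the first good $I_t$. From each later good $I_t$, take $b$ survivors as a block, with radius $mR_t$. Its old parts are the nonempty intersections of the $R_t$-classes with the set of points chosen earlier. By (1) and (2), this is a staircase. Its height is at least $J/4-1$, which is $\Omega(m/\Lambda)$ if $c$ is large, and $s\ge k/M$. ∎

**Corollary 7.** *A net $N$ with at most $W$ points has $|N|=O(\lambda_k(N)\log^3W)$.*

*Proof.* Put $m=|N|-k$, $b=k$ and $a=4$. If $m<2$ or $m<c\Lambda$, then $|N|=O(k\log^2W)$, and the claim follows from $\lambda_k(N)\ge\min\{k,|N|\}$.

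Otherwise Lemmas 4 and 6 give a staircase with $sT=\Omega(|N|/\log^3W)$. List $s$ points from each block, in the order of the blocks. The predecessors of a listed point of $G_t$ lie in at most $(k-s)+(s-1)$ parts of diameter at most $r_t$, and they are all more than $4r_t$ away from it. So the list is a $k$-ladder. ∎

## 3 An Algorithm for $k$-Median with Unbounded Cost

We now state the upper bound.

**Theorem 8.** *Let $k\ge2$ and $0<\epsilon,\delta<1/2$. There is a randomized algorithm that accesses $X$ only through distances between the points it holds and has the following properties.*

1. *After each update it stores $O(\lambda_k(P)\,\epsilon^{-6}\log^7W\log(W/\delta))$ items of the current window $P$, each with $O(\log W)$ further bits.*
2. *At each fixed time, with probability at least $1-\delta$, it returns at most $k$ points of $P$ with cost at most $(2+\epsilon)\mathrm{OPT}(P,k)$.*

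*If $X$ is finite and known, the algorithm can instead return at most $k$ points of $X$ with cost at most $(1+\epsilon)\mathrm{OPT}_X(P,k)$. The factor $\log(W/\delta)$ then becomes $\log(W|X|/\delta)$.*

It suffices to assume $\epsilon\le1/200$ and prove the ratios $2+O(\epsilon)$ and $1+O(\epsilon)$. Let $n=W$ in the first version and $n=W|X|$ in the second. For a large constant $c_0$, set
$$L=\lceil\log W\rceil,\qquad\gamma=\frac{\epsilon^2}{8L+9},\qquad H=\lceil c_0\gamma^{-3}\log(n/\delta)\rceil.$$

**Overview of Algorithm 1.** An item at level $\ell$ is kept with probability $2^{-\ell}$ and has weight $2^\ell$. Each level holds $16H$ nets, which are rebuilt after every arrival, from the newest item to the oldest. An item moves up only when all nets of its level reject it. So many rejections show that it has many close neighbors in the window. These neighbors are newer than the item, so they outlive it.

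> **Algorithm 1**
>
> **Update, on the arrival of an item $p$:**
> 1. Delete the expired item, if it is stored. Store $p$ with its arrival time modulo $W$, with $\mathrm{level}(p)=0$, and with an independent $\mathrm{rank}(p)\in\{0,\dots,L\}$, where $\Pr[\mathrm{rank}(p)\ge\ell]=2^{-\ell}$ for $0\le\ell\le L$.
> 2. Set $N_{\ell,j}=\emptyset$ for $0\le\ell\le L$ and $1\le j\le16H$.
> 3. For each stored item $x$, from newest to oldest:
>    - While $\mathrm{level}(x)\le\mathrm{rank}(x)$ and no $N_{\mathrm{level}(x),j}$ accepts $x$, increase $\mathrm{level}(x)$ by one.
>    - If $\mathrm{level}(x)>\mathrm{rank}(x)$, delete $x$. Otherwise append $x$ to the first $N_{\mathrm{level}(x),j}$ that accepts it.
>
> **Output:** Let $Q$ be the stored items, with weights $2^{\mathrm{level}(x)}$. Return a set of at most $k$ stored points that minimizes $\mathrm{COST}(Q,\cdot)$. In the second version, minimize over sets of at most $k$ points of $X$.

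**Analysis.** The stored items form $16H(L+1)$ nets inside $P$. Corollary 7 therefore gives the space bound, for every outcome of the ranks.

For correctness, fix a time with window $P$. Let $Y=P$ in the first version and $Y=X$ in the second, and put
$$V=\mathrm{OPT}_Y(P,k-1),\qquad V^*=\mathrm{OPT}_Y(P,k),\qquad R_\ell=\frac{V}{kH2^\ell}.$$
For $x\in P$, let $E(x)$ be the largest $\ell\ge1$ such that at least $H2^\ell$ items of $P$ lie within distance $R_\ell$ of $x$. Put $E(x)=0$ if there is no such $\ell$. The number $E(x)$ is not random, and it is at most $L$.

At each update, consider the nets as they stand once all stored items newer than $x$ have been scanned. They depend only on the ranks of items newer than $x$. Let $e(x)$ be the level that $x$ would have reached against these nets had we ignored its own rank, stopping at $L+1$. Then $e(x)$ is determined by the ranks of newer items. The item $x$ is stored exactly when $e(x)\le\mathrm{rank}(x)$, and its level is then $e(x)$.

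**Lemma 9.** *With probability at least $1-\delta/3$, every $x\in P$ has $e(x)\le E(x)$.*

*Proof.* Fix $0\le\ell\le L$. Let $P_\ell$ consist of the items of $P$ with rank at least $\ell$. Let $C'$ attain $V$, and put $v=kR_{\ell+1}$. By the Chernoff bound, each of the following statements fails with probability at most $e^{-H}$.

- If $V>0$, then $\sum_{y\in P_\ell}\min\{2d(y,C'),v\}<8Hv$. Here the mean is at most $2V/2^\ell=4Hv$.
- For a given $x$ with $E(x)\le\ell$, fewer than $8H$ items of $P_\ell$ lie within $R_{\ell+1}$ of $x$. Here the mean is less than $2H$.

With probability at least $1-\delta/3$, these statements hold for all $\ell$ and $x$.

Suppose now that $e(x)=\ell+1>E(x)$. At some update, $x$ was rejected by $16H$ nets. These are disjoint sets of items of $P_\ell$, because items newer than $x$ are still in the window.

If such a net $N$ has $\mathrm{OPT}(N,k-1)>v$, then snapping gives $\sum_{y\in N}2d(y,C')>v$. So $N$ contributes at least $v$ to the first sum. There are therefore fewer than $8H$ such nets, and none if $V=0$. Each remaining net rejects $x$, so it contains an item within $v/k=R_{\ell+1}$ of $x$. This contradicts the second statement. ∎

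Let $e'(x)=\min\{e(x),E(x)\}$. Put $q(x)=2^{e'(x)}$ if $\mathrm{rank}(x)\ge e'(x)$, and $q(x)=0$ otherwise. From now on $Q$ denotes $P$ with the weights $q$. On the event of Lemma 9, this is the weighted set held by the algorithm.

**Lemma 10.** *Fix $f:P\to\mathbb R$ with $\sum_x|f(x)|\le U$, and suppose that $2^{E(x)}|f(x)|\le u$ whenever $E(x)\ge1$. For $0<\eta\le1$ and $u>0$,*
$$\Pr\Big[\Big|\sum_{x\in P}(q(x)-1)f(x)\Big|>\eta U\Big]\le2\exp\Big(-\frac{\eta^2U}{3u}\Big).$$
*If $u=0$, the sum is zero.*

*Proof.* Terms with $E(x)=0$ vanish. Reveal the ranks from newest to oldest. The terms are then martingale differences, bounded by $u$ in absolute value. Their conditional variances are at most $u|f(x)|$, and so sum to at most $uU$. Under these conditions, Freedman's inequality [13] bounds the probability of a deviation of at least $t$ by $2\exp(-t^2/(2uU+2ut/3))$. Take $t=\eta U$. ∎

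**Lemma 11.** *With probability at least $1-\delta/3$, every set $C\subseteq Y$ with $1\le|C|\le k$ satisfies*
$$|\mathrm{COST}(Q,C)-\mathrm{COST}(P,C)|\le\epsilon^2\big(\mathrm{COST}(P,C)+V\big).\tag{3}$$

*Proof.* For each $1\le\ell\le L$, choose among the items with $E(x)=\ell$ a maximal set whose pairwise distances exceed $2R_\ell$. Partition the items with $E(x)=\ell$ into *cells* $A_z$, each within distance $2R_\ell$ of its chosen point $z$. Let $B_z$ consist of all items of $P$ within $R_\ell$ of $z$. Then $|B_z|\ge H2^\ell$, and for fixed $\ell$ the sets $B_z$ are disjoint.

Apply Lemma 10 to the indicator of $A_z$, with $U=|A_z|+|B_z|$ and $u=2^\ell$. Except with probability $2We^{-\gamma^2H/3}$, every cell satisfies
$$\big|q(A_z)-|A_z|\big|\le\gamma(|A_z|+|B_z|).\tag{4}$$

Fix $C$. Call a cell *far* if $D=d(z,C)>2R_\ell/\gamma$, and *near* otherwise. For a far cell, every $x\in A_z\cup B_z$ has $|d(x,C)-D|\le\gamma D$. By (4), the error on that cell is at most
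$$D\big|q(A_z)-|A_z|\big|+\gamma D\big(q(A_z)+|A_z|\big)\le4\gamma D(|A_z|+|B_z|)\le8\gamma\big(\mathrm{COST}(A_z,C)+\mathrm{COST}(B_z,C)\big).$$
So the far cells together contribute at most $8\gamma(L+1)\mathrm{COST}(P,C)$.

In a near cell, $d(x,C)\le3R_\ell/\gamma$. Apply Lemma 10 to the function that equals $d(x,C)$ on near cells and zero elsewhere, with $u=3V/(kH\gamma)$ and $U=\mathrm{COST}(P,C)+V$. The near cells contribute at most $\gamma U$, except with probability $2e^{-\gamma^3kH/9}$.

There are at most $n^k$ sets $C$. A union bound and the identity $(8L+9)\gamma=\epsilon^2$ finish the proof. ∎

The error in (3) may be far larger than $V^*$. The next lemma shows that in this case all competitive solutions have almost the same error.

**Lemma 12.** *Suppose $V^*<\epsilon V$. Let $C^*$ attain $V^*$, and put $\xi=\mathrm{COST}(Q,C^*)-V^*$. Outside an event of probability at most $\delta/3$, the following hold whenever the conclusion of Lemma 11 does.*

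1. *Some set $C^0$ of $k$ items of positive weight has $\mathrm{COST}(P,C^0)\le(2+\epsilon)V^*$.*
2. *Every $C\subseteq Y$ with $|C|\le k$ and $\mathrm{COST}(P,C)\le5\epsilon V$ satisfies*
$$|\mathrm{COST}(Q,C)-\mathrm{COST}(P,C)-\xi|\le50\epsilon\,\mathrm{COST}(P,C).$$

*Proof.* Since $V^*<V$, the set $C^*$ has $k$ distinct points $c_1,\dots,c_k$. Let $n_i$ be the size of the cluster of $c_i$, and let $D_i$ be the distance from $c_i$ to the nearest other center. Removing $c_i$ shows that $V\le V^*+n_iD_i$. Thus
$$n_iD_i\ge V/2.\tag{5}$$

Let the *core* $K_i$ consist of the items within $D_i/4$ of $c_i$. It is contained in cluster $i$. We claim that
$$2^{E(x)}\le4n_i/H\qquad\text{for all }x\in K_i\text{ with }E(x)\ge1.\tag{6}$$
Put $\ell=E(x)$. If $R_\ell<D_i/4$, all items within $R_\ell$ of $x$ belong to cluster $i$, so $H2^\ell\le n_i$. Otherwise (5) gives $H2^\ell=V/(kR_\ell)\le4V/(kD_i)\le8n_i/k\le4n_i$.

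*Part 1.* Let $\mu_i$ be the average distance to $c_i$ in its cluster. By Markov's inequality, at least $\epsilon n_i/2$ items of the cluster lie within $(1+\epsilon)\mu_i$ of $c_i$. They belong to $K_i$, because $\mu_i\le V^*/n_i<2\epsilon D_i$. Apply Lemma 10 to their indicator, using (6) and $\eta=1/2$. Except with probability $2e^{-\epsilon H/96}$, one of them has positive weight. Choosing one such item for each $i$ gives cost at most $V^*+\sum_in_i(1+\epsilon)\mu_i=(2+\epsilon)V^*$.

*Part 2.* For $c\in Y$ we have $|d(x,c)-d(x,c_i)|\le d(c,c_i)$. By (6) and Lemma 10, except with probability $2e^{-\epsilon^2H/12}$,
$$\Big|\sum_{x\in K_i}(q(x)-1)\big(d(x,c)-d(x,c_i)\big)\Big|\le\epsilon\,n_i\,d(c,c_i).\tag{7}$$
Since $k\le|Y|\le n$, the events of Part 1 and all the events (7) hold together with probability at least $1-\delta/3$.

Now let $C$ be as in the statement, and write $F=\mathrm{COST}(P,C)\ge V^*$. Let $c_i'$ be a point of $C$ nearest to $c_i$. Summing $d(c_i,c_i')\le d(c_i,x)+d(x,C)$ over the clusters gives
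$$\sum_in_i\,d(c_i,c_i')\le2F.\tag{8}$$
By (5), $d(c_i,c_i')\le\theta D_i$, where $\theta=4F/V\le1/10$. The points $c_i'$ are therefore distinct, and $C=\{c_1',\dots,c_k'\}$.

We must bound the absolute value of $\sum_x(q(x)-1)(d(x,C)-d(x,C^*))$. If $x\in K_i$ and $j\ne i$, then
$$d(x,c_i')\le(\tfrac14+\theta)D_i<(\tfrac34-\theta)D_i\le d(x,c_j').$$
So $c_i'$ serves all of $K_i$. By (7) and (8), the cores contribute at most $2\epsilon F$.

If $x$ lies in no core, then $|d(x,c_j')-d(x,c_j)|\le\theta D_j\le4\theta\,d(x,c_j)$ for every $j$. Taking minima gives $|d(x,C)-d(x,C^*)|\le4\theta\,d(x,C^*)$. By (3), $\mathrm{COST}(Q,C^*)\le2\epsilon V$. These items therefore contribute at most
$$4\theta\big(\mathrm{COST}(Q,C^*)+V^*\big)\le12\theta\epsilon V=48\epsilon F.\qquad∎$$

*Proof of Theorem 8.* With probability at least $1-\delta$, none of the exceptional events of Lemmas 9, 11 and 12 occurs. Let $\hat C$ be the output.

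Suppose $V^*\ge\epsilon V$. Then (3) gives $\mathrm{COST}(Q,C)=(1\pm2\epsilon)\mathrm{COST}(P,C)$ for all $C\subseteq Y$ with at most $k$ points. This yields ratio $1+O(\epsilon)$ in the second version. Snapping an optimal solution to the stored points yields ratio $2+O(\epsilon)$ in the first.

Suppose $V^*<\epsilon V$. In the first version take $C^0$ from Lemma 12, and in the second take $C^0=C^*$. Then $\mathrm{COST}(P,C^0)\le3\epsilon V$ and $\mathrm{COST}(Q,\hat C)\le\mathrm{COST}(Q,C^0)$. Two applications of (3) give
$$(1-\epsilon^2)\,\mathrm{COST}(P,\hat C)\le(1+\epsilon^2)\,3\epsilon V+2\epsilon^2V,$$
so $\mathrm{COST}(P,\hat C)\le5\epsilon V$. Part 2 of Lemma 12 thus applies to both sets. The term $\xi$ cancels, and
$$(1-50\epsilon)\,\mathrm{COST}(P,\hat C)\le(1+50\epsilon)\,\mathrm{COST}(P,C^0).$$
This proves both ratios. ∎

**Corollary 13.** *For $k\ge1$, there is a $(2+\epsilon)$-estimator with the failure probability and space bound of Theorem 8, with $\lambda_{k+1}(P)$ in place of $\lambda_k(P)$.*

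*Proof.* Run the first version with parameter $k+1$, so that $V=\mathrm{OPT}(P,k)$. By (3), $Q$ preserves the cost of every set of at most $k$ points of $P$ within a factor $1\pm2\epsilon^2$. By snapping, the least cost on $Q$ of at most $k$ stored points lies between $(1-2\epsilon^2)V$ and $2(1+2\epsilon^2)V$. Return this cost divided by $1-2\epsilon^2$. ∎

## 4 Lower Bounds in Each Metric Space

We now show that both ladder numbers are necessary.

**Theorem 14.** *Let $X$ be a metric space, let $\alpha,\beta\ge1$, and let $W\ge2k$.*

1. *If $k\ge2$ and $|X|\ge14\beta k$, then every randomized $(\alpha,\beta)$-approximation on $X$ uses*
$$\Omega\left(\frac{\min\{\lambda_k(X),W\}}{\beta\log^2W\,\log(\alpha W)}\right)\text{ bits.}$$
2. *If $k\ge1$ and $|X|\ge k+2$, then every randomized $\alpha$-estimator on $X$ uses*
$$\Omega\left(\frac{\min\{\lambda_{k+1}(X),W\}}{\log^2W\,\log(\alpha W)}\right)\text{ bits.}$$

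*In either part, if the ladder number is infinite, then $\Omega(W)$ bits are needed. All implied constants are absolute.*

We reduce from the INDEX problem. Alice holds $n$ bits and sends one message to Bob, who must output the bit at a position known only to him. Success probability $7/12$ requires a message of $\Omega(n)$ bits, even with shared randomness [16].

Both reductions use the first $T'=\min\{T,\lfloor W/(2s)\rfloor\}$ blocks of a staircase and encode $s$ bits in each block. The total $n=sT'$ satisfies $\min\{sT,W/4\}\le n\le W/2$.

**Lemma 15.** *Suppose $W\ge2k$ and $X$ contains a $(k,s,b,a)$-staircase of height $T\ge1$, with $b\ge13\beta k$ and $a\ge4\alpha W$. Then every $(\alpha,\beta)$-approximation uses $\Omega(\min\{sT,W\})$ bits.*

*Proof.* With shared randomness, the players choose $s$ disjoint ordered pairs of points in each block, uniformly at random. Each of Alice's bits selects one member of one pair. She streams the selected points of $G_{T'}$, then those of $G_{T'-1}$, and so on down to $G_1$. She then sends the memory of the algorithm to Bob.

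Suppose Bob's pair lies in $G_t$. He appends $W-st$ copies of $o$. The window now meets $s$ singletons of $G_t$ and at most $k-s$ old parts. So $\mathrm{OPT}(P,k)\le Wr_t$.

Call a point of $G_t$ *covered* if an output center lies within $ar_t/2$ of it. With probability at least $2/3$, the output has cost at most $\alpha Wr_t<ar_t/2$. The selected member of Bob's pair is then covered.

Each center covers at most one point of $G_t$, and we may assume that the output never has more than $\beta k$ centers. Conditioned on the stream and on the algorithm's coins, the other member of Bob's pair is uniform among the $b-s\ge12\beta k$ unselected points of $G_t$. It is therefore covered with probability at most $1/12$.

So with probability at least $7/12$, the selected member is the only covered member of the pair, and Bob learns his bit. ∎

**Lemma 16.** *Suppose $W\ge2k$ and $X$ contains a $(k+1,s,k+1,a)$-staircase of height $T\ge1$, with $a\ge4\alpha W$. Then every $\alpha$-estimator for $k$-median uses $\Omega(\min\{sT,W\})$ bits.*

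*Proof.* Designate $s$ points in each block, one for each bit. Alice goes through the blocks from $G_{T'}$ down to $G_1$. For each designated point, she streams that point if its bit is 1, and streams $o$ otherwise.

Suppose Bob wants the bit of $x\in G_t$. Let $j$ be the number of old parts at step $t$, so that $s-1\le k-j\le k$. Bob appends one point from each old part. He also appends $k-j$ points of $G_t\setminus\{x\}$, including all the other designated points of $G_t$. Finally he appends $W-st-k\ge0$ copies of $o$.

If the bit is 0, the window meets exactly $k$ parts, and a correct estimate is at most $\alpha Wr_t$. If the bit is 1, the window contains $k+1$ points that are pairwise more than $ar_t$ apart. Two of them share a center, so a correct estimate exceeds $ar_t>\alpha Wr_t$. ∎

*Proof of Theorem 14.* For Part 1, put $a=4\alpha W$ and $b=\lceil13\beta k\rceil$, so that $|X|\ge b+1$. Any $b+1$ points form a $(k,k-1,b,a)$-staircase of height 1, provided $r_1$ is small enough. Lemma 15 therefore gives a bound of $\Omega(k)$.

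Let $m=\min\{\lambda_k(X),W\}-k$. If $m<2$, or if $m<c\Lambda$ in Lemma 6, then
$$\min\{\lambda_k(X),W\}=O(\beta k\log W\log(\alpha W)),$$
and the bound $\Omega(k)$ suffices. Otherwise $m\ge k$, and Lemmas 4 and 6 give a staircase with
$$sT=\Omega\left(\frac{m+k}{\beta\log^2W\log(\alpha W)}\right).$$
Lemma 15 now gives the claim.

If $\lambda_k(X)=\infty$, we may apply Lemma 6 with arbitrarily large $m$. This gives $sT\ge W$, and hence the bound $\Omega(W)$.

Part 2 follows in the same way from Lemma 16, using $(k+1)$-ladders and $b=k+1$. ∎

Each reduction uses a fixed set of $\mathrm{poly}(\beta W)$ points, so a stored point can be replaced by a name of $O(\log(\beta W))$ bits. Up to this factor, the bounds therefore also hold when a point counts as one word.

The proofs also apply to the cost $\sum_xd(x,C)^p$ for any fixed $p>0$, which includes $k$-means. Take $a=\max\{4,\,2(2\alpha W)^{1/p}\}$. A window that meets at most $k$ parts then has optimum at most $Wr_t^p$, while an uncovered point costs at least $(ar_t/2)^p>\alpha Wr_t^p$. The implied constants now depend on $p$.

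## 5 Extremal Metric Spaces

Define the *scale number* of $X$ by
$$\sigma(X)=\sup_{x\in X}\big|\{\lfloor\log d(x,y)\rfloor:y\in X,\ y\ne x\}\big|.$$
It is at most $\log\Delta+2$. It can be far smaller, because different points may see different scales.

**Theorem 17.** *For every metric space $X$ and every $k\ge2$,*
$$\frac{\sigma(X)}5\le\lambda_k(X)\le\binom{\sigma(X)+k-1}{k-1}.$$
*For all integers $\sigma\ge1$ and $K\ge2$, there is an ultrametric $X_{\sigma,K}$ with $\binom{\sigma+K-1}{K-1}$ points and scale number $\sigma$ that attains the upper bound for every $2\le k\le K$.*

*Proof.* *The first inequality.* Suppose $x$ sees at least $\sigma$ scales. Keeping every fifth scale gives at least $\sigma/5$ points $y_1,y_2,\dots$ with $d(x,y_{i+1})>16\,d(x,y_i)$. The set $\{x,y_1,\dots,y_i\}$ has diameter at most $2d(x,y_i)$, and its distance from $y_{i+1}$ exceeds $15\,d(x,y_i)$. So $x,y_1,y_2,\dots$ is a 2-ladder, and hence a $k$-ladder.

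*The second inequality.* We use induction on $\sigma$, for all $k$ at once. Let $x_1,\dots,x_m$ be a $k$-ladder whose point set has scale number at most $\sigma$. The case $m=1$, which includes $\sigma=0$, is trivial. Otherwise put $R=\mathrm{diam}_{k-1}(\{x_1,\dots,x_{m-1}\})$.

Partition $x_1,\dots,x_{m-1}$ greedily. Let $z_j$ be the earliest unassigned term, and let $A_j$ consist of all unassigned terms within $R$ of $z_j$. The points $z_j$ are pairwise more than $R$ apart, so there are at most $k-1$ sets $A_j$.

We claim that $A_j$, in its inherited order, is a $(k-j+1)$-ladder. Let $x_i\in A_j\setminus\{z_j\}$. Its predecessors include $z_1,\dots,z_j$. They split into at most $k-1$ parts of diameter at most $D$, where $D=\mathrm{diam}_{k-1}(\{x_1,\dots,x_{i-1}\})\le R$. The points $z_1,\dots,z_{j-1}$ are more than $R$ from each other and from $A_j$. So they occupy $j-1$ parts that avoid $A_j$. The predecessors of $x_i$ in $A_j$ thus lie in at most $k-j$ parts. They are all more than $4D$ from $x_i$, which proves the claim.

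Every $x\in A_j$ has $d(x,x_m)>4R\ge2\,\mathrm{diam}(A_j)$. So $x_m$ lies at a scale that $x$ does not see inside $A_j$, and $\sigma(A_j)\le\sigma-1$. By induction,
$$m\le1+\sum_{j=1}^{k-1}\binom{\sigma-1+k-j}{k-j}=\binom{\sigma+k-1}{k-1}.$$

*The example.* Let $X_{\sigma,K}$ consist of the vectors $u\in\mathbb Z_{\ge0}^\sigma$ with $\sum_iu_i\le K-1$. View them as the leaves of their prefix tree, with children ordered by increasing coordinate. Number the internal nodes in postorder. For $u\ne u'$, put $d(u,u')=8^\nu$, where $\nu$ is the number of their lowest common ancestor.

Numbers increase towards the root, so $d$ is an ultrametric. Each leaf has $\sigma$ proper ancestors, so the scale number is at most $\sigma$.

For $k\le K$, list the $\binom{\sigma+k-1}{k-1}$ vectors with coordinate sum at most $k-1$ in lexicographic order. The predecessors of $u$ lie in the subtrees that hang to the left of the path from the root to $u$. There are $\sum_iu_i\le k-1$ such subtrees. In postorder, each of their internal nodes comes before every ancestor of $u$. So each subtree has diameter at most one eighth of the distance from $u$ to any other leaf. The list is therefore a $k$-ladder. Together with the second inequality, this also shows that the scale number is exactly $\sigma$. ∎

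**Corollary 18.** *Let $\epsilon>0$ be a constant.*

1. *Fix $X$ and $k\ge2$. If $\sigma(X)<\infty$, there is a $(2+\epsilon,1)$-approximation that stores $O_{X,k,\epsilon}(\log^8W)$ points. If $\sigma(X)=\infty$ and $W\ge2k$, every $(\alpha,\beta)$-approximation uses $\Omega(W)$ bits, for all $\alpha,\beta\ge1$.*
2. *Fix $k\ge2$. For every large $W$, there is an ultrametric on $\Theta(W)$ points with the following properties. The space complexity of $(1+\epsilon,1)$-approximation is $\tilde\Theta(W^{1-1/k})$ bits. Every $\alpha$-estimator with $\alpha\le\mathrm{poly}(W)$ uses $\tilde\Omega(W)$ bits.*
3. *For every large $W$, there is an ultrametric on $O(W^2)$ points with the following properties. Each fixed $k\ge2$ has a $(1+\epsilon,1)$-approximation that uses $\mathrm{polylog}(W)$ bits. For $k=\lceil\log W\rceil+1$, every $(\alpha,\beta)$-approximation with constant $\alpha$ and $\beta$ uses $\tilde\Omega(W)$ bits.*

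*Proof.* Part 1 combines Theorems 8, 14 and 17.

For Part 2, take $X_{\sigma,k+1}$ with $\sigma=\lceil W^{1/k}\rceil$. Then $\lambda_k=\Theta(W^{1-1/k})$ and $\lambda_{k+1}=|X_{\sigma,k+1}|=\Theta(W)$.

For Part 3, take $X_{\sigma,\sigma}$ with $\sigma=\lceil\log W\rceil+1$. Then $\lambda_k=O(\log^{k-1}W)$ for fixed $k$, while $\lambda_\sigma=\binom{2\sigma-1}{\sigma-1}\ge W$.

In both examples a point takes $O(\log W)$ bits. The claims follow from Theorem 14 and the second version of Theorem 8. ∎

Every Riemannian manifold of positive dimension has infinite scale number, so Part 1 contains the $k$-median lower bound of [6]. A coreset yields a constant-factor cost estimate. On the spaces of Part 2, Algorithm 1 therefore uses polynomially less memory than any algorithm that maintains a coreset.

The shift from $\lambda_{k+1}$ to $\lambda_k$ also explains the restriction to $k\ge2$ in [6]. We have $\lambda_1(X)=1$ in every space. Correspondingly, a uniformly random item of the window is a 2-approximate 1-median in expectation, and such an item can be maintained in small space [1, 10].
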